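# Complexity of a Class of Matrix-Free Algorithms for Linear and Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total number of matrix-vector products needed to solve a linear program when no factorization and no preconditioner is used. Let the constraint matrix satisfy $\|A\|\le1$, and let $\chi$ be the largest norm of the pseudoinverse of a column basis of $A$. If the program has an optimal solution, then $O(\chi\log^2(1/\epsilon))$ products with $A$ and $A^T$ yield a nonnegative, exactly complementary point with relative primal and dual residuals at most $\epsilon$. The implied constant is absolute, and neither nondegeneracy nor an interior point is assumed. The same bound holds for every separable convex program with a Karush-Kuhn-Tucker point and a computable proximal map, the residuals then being measured relative to given bounds on a solution. An interior-point version for linear programs, given $\chi$ up to a constant factor, solves only linear systems of condition number $O(\chi^2)$. Within the class of splitting methods, the factor $\chi$ is necessary for linear programs, and the squared logarithm is necessary for separable quadratic programs. The analysis is in exact arithmetic, and $\chi$ can be exponentially large in the dimension.

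*AMS subject classification.* Primary: 90C05, Secondary: 90C25, 90C51, 65F10.

*Key words.* Linear program, separable convex program, inexact interior-point method, residual, iterative refinement, matrix-free method.

## 1. Introduction

The interior-point methods that grew out of Karmarkar's algorithm [14] spend nearly all of their time on linear systems. When these systems are too large to be factorized, they are solved iteratively. Freund, Jarre, and Mizuno [8] proved that an infeasible-interior-point method still converges if only the *residuals* of the linear systems are controlled, and Mizuno and Jarre [18] obtained a polynomial bound for a related method.

### 1.1 The Cost of the Inner Iterations

These results concern the outer iteration. They do not say how much work is needed to meet the residual test. The linear systems can become arbitrarily ill-conditioned as the solution is approached, and it is pointed out in [8] that even orthonormal rows of $A$ do not make a linear program well-conditioned.

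In this paper, we show that a factorization-free method need not suffer from this deterioration. For every linear program with an optimal solution and $\|A\|\le1$, relative residuals $\epsilon$ are reached by $O(\log^2(1/\epsilon))$ inner solves, each using $O(\chi)$ matrix-vector products. The number $\chi$, defined in (5) below, depends on $A$ alone and need not be known.

As in [8], we regard the residuals as perturbations of $b$ and $c$, and we measure them on two scales $t_1$ and $t_2$. In [8], the ratio $t_1/t_2$ is kept bounded. We let it vary over many orders of magnitude, and after each inner solve we keep only its primal half or only its dual half.

The closest earlier result is due to Cole, Hertrich, Tao, and Végh [6]. For linear programs with bounded variables, they give a first-order method with $O(n^{1.5}m^2\|A\|_1^2\,\bar\kappa^3)$ gradient steps, times the cube of a logarithm of the data and the accuracy. Here $\bar\kappa$ is a circuit imbalance measure of $[\,A\;\;{-I}\,]$. In the same terms, our count for an unscaled matrix is $O(m\|A\|\,\bar\kappa\log^2(1/\epsilon))$; see Section 2.2. To our knowledge, a linear dependence on a constant of this kind, with no dependence on $b$ and $c$, was available only for feasibility problems; see [20].

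The rate of restarted primal-dual methods [2] is governed by a Hoffman constant of the whole optimality system, which involves $b$ and $c$. For interior-point methods, bounded condition numbers have been obtained by factorizing a basis at each iteration [19], or under regularity assumptions on the solution; see, e.g., [5]. The running times in [13] for linear programs and in [15] for linear systems depend polynomially on the dimension and only logarithmically on the conditioning. They are better than ours when $\chi$ is large.

Several ingredients of our method are known. Proximity theorems are classical for linear [7] and separable convex [12] programs, and [6] combines them with a first-order method in nested loops. Separate scaling of right-hand sides and costs goes back to network algorithms [1], and cycling through step sizes of different magnitudes to [23]. Iterative refinement for linear programs is developed in [10], and the growth of the solutions of its correction problems is studied as an obstacle in [11]. The new element is a recursion that squares the accuracy with four calls while keeping every scaled correction of size $O(\chi)$.

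### 1.2 Outline

Section 2 states the problem and the assumptions. Section 3 describes the recursion and two inner methods. Section 4 analyzes the perturbed problems and the inner methods, and Section 5 proves the complexity bound. Section 6 gives lower bounds, and Section 7 discusses what remains open.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $M^+$ is the pseudoinverse of $M$. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, $X=\operatorname{diag}(x)$, and $S=\operatorname{diag}(s)$. For a convex function $f$ and $\lambda>0$, we let $\operatorname{prox}_{\lambda f}(w)$ be the minimizer of $\lambda f(x)+\frac12\|x-w\|^2$.

## 2. The Problem

### 2.1 Formulation and Optimality Conditions

Let $A\in\mathbb R^{m\times n}$, and let $f(x)=\sum_i f_i(x_i)$ with closed proper convex functions $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$. We study the problem

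$$\text{(1)}\qquad \text{minimize}\;\; c^Tx+f(x)\quad\text{subject to}\quad Ax=b,$$

with the Karush-Kuhn-Tucker conditions

$$\text{(2)}\qquad Ax=b,\qquad A^Ty+s=c,$$

$$\text{(3)}\qquad -s\in\partial f(x).$$

The matrix $A$ and the function $f$ stay fixed, while $b$ and $c$ will vary. We say that $(x,y)$ *solves* $P(b,c)$ if (2) and (3) hold for some $s$. Every triple satisfying (3) solves a perturbed problem, namely $P(Ax,\,A^Ty+s)$.

Three cases are of particular interest.

- *Linear programs.* If $f$ is the indicator function of $\mathbb R^n_+$, then (3) means $x,s\ge0$ and $Xs=0$.
- *Central points.* If $f_i(\xi)=-\mu\ln\xi$, then (3) means $x,s>0$ and $Xs=\mu e$.
- *Newton systems.* For fixed $x,s>0$, the system

$$\text{(4)}\qquad A\Delta x=r,\qquad A^T\Delta y+\Delta s=p,\qquad S\Delta x+X\Delta s=q$$

has the form (2), (3) with $f_i(\xi)=(\frac12s_i\xi^2-q_i\xi)/x_i$.

Our algorithms satisfy (3) exactly and leave residuals in (2). For the system (4), this is the form of inexactness admitted in [8].

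### 2.2 Assumptions

We assume that $A\neq0$, that $A$ and $b$ have been scaled so that $\|A\|\le1$, and that $P(b,c)$ has a solution $(x^*,y^*)$. The rank of $A$ is arbitrary. Arithmetic is exact, and $\operatorname{prox}_{\lambda f}$ can be evaluated for each $\lambda>0$. In the three cases above, this takes $O(n)$ operations, including square roots.

A *basis* is an index set $B$ such that the columns of $A_B$ form a basis of the range of $A$. We set

$$\text{(5)}\qquad \chi:=\max\{\,\|A_B^+\| : B\text{ is a basis}\,\}\ \ge\ 1.$$

If $A$ is square and nonsingular with $\|A\|=1$, then $\chi$ is its condition number.

Suppose that, before scaling, the inverse of every nonsingular square submatrix of $A$ has entries of modulus at most $\bar\kappa$. This holds for the circuit imbalance measure of [6], and it holds with $\bar\kappa=1$ for totally unimodular matrices. Each $A_B$ contains such a submatrix of order $|B|$, so $\|A_B^+\|\le m\bar\kappa$. After division by $\|A\|$, we obtain

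$$\text{(6)}\qquad \chi\le m\bar\kappa\,\|A\|.$$

The user chooses a starting point $(x^0,y^0)$ and two scales $\nu_p,\nu_d>0$. Throughout, $G$ is any number with

$$\text{(7)}\qquad G\ \ge\ \max\Big\{\chi,\ \frac{\|x^*-x^0\|}{\nu_p},\ \frac{\|y^*-y^0\|}{\nu_d}\Big\}.$$

Thus $G=\chi$ is allowed when $\nu_p$ and $\nu_d$ bound the distances to a solution. For given absolute tolerances, overestimating these distances affects only the logarithm in our bounds.

## 3. A Class of Matrix-Free Algorithms

### 3.1 Admissible Tasks

**Definition.** *A task is a tuple $(b,c,\bar x,\bar y,t_1,t_2)$ with $t_1,t_2>0$. It is admissible if $P(b,c)$ has a solution $(\hat x,\hat y)$ with*

$$\text{(8)}\qquad \|\hat x-\bar x\|\le Gt_1,\qquad \|\hat y-\bar y\|\le Gt_2.$$

*An $(\alpha,\beta,M)$-answer to the task is a triple $(x,y,s)$ that satisfies* (3) *and*

$$\text{(9)}\qquad \|Ax-b\|\le\alpha t_1,\qquad \|A^Ty+s-c\|\le\beta t_2,$$

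$$\text{(10)}\qquad \|x-\bar x\|\le MGt_1,\qquad \|y-\bar y\|\le MGt_2.$$

*Let $\theta:=1/18$. An inner method is any procedure that returns a $(\theta,\theta,7)$-answer to every admissible task.*

An inner method thus has to deliver only a fixed, low accuracy in the residuals. Its answer need not be closer to a solution than $(\bar x,\bar y)$ was.

### 3.2 A Recursive Algorithm

Set $\alpha_0=\beta_0=\theta$ and

$$\text{(11)}\qquad (\alpha_j,\beta_j):=\begin{cases}(\alpha_{j-1}^2,\ 3\beta_{j-1})&\text{if $j$ is odd,}\\ (3\alpha_{j-1},\ \beta_{j-1}^2)&\text{if $j$ is even.}\end{cases}$$

**Algorithm 1** (Alternating refinement)

INPUT: *Data $b,c$, a point $(x^0,y^0)$, scales $\nu_p,\nu_d>0$, and $\epsilon\in(0,\frac12]$.*

*Set $L=\log_2(1/\epsilon)$ and $k=\lceil\log_2L\rceil$, and return $\mathrm{Solve}_{2k}(b,c,x^0,y^0,\nu_p,\nu_d)$.*

*The procedure $\mathrm{Solve}_j(b,c,\bar x,\bar y,t_1,t_2)$ is as follows.*

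1) *If $j=0$, return the answer of the inner method.*

2) *Compute $(x',y',s')=\mathrm{Solve}_{j-1}(b,c,\bar x,\bar y,t_1,t_2)$. Set $b'=Ax'$ and $c'=A^Ty'+s'$.*

3) *If $j$ is odd, return*
$$\mathrm{Solve}_{j-1}\big(b,\ c',\ x',\ \bar y,\ \alpha_{j-1}t_1,\ (1+\beta_{j-1})t_2\big).$$

4) *If $j$ is even, return*
$$\mathrm{Solve}_{j-1}\big(b',\ c,\ \bar x,\ y',\ (1+\alpha_{j-1})t_1,\ \beta_{j-1}t_2\big).$$

In Step 3), the dual residual is absorbed into the cost vector, the new primal point is kept, and the new dual point is discarded. Step 4) does the opposite.

### 3.3 Specifications of the Inner Method

We describe two inner methods. Both first divide $x,\bar x,b$ by $t_1$ and $y,\bar y,s,c$ by $t_2$, and replace $f(x)$ by $f(t_1x)/(t_1t_2)$. This preserves (2), (3), and the matrix $A$, and it maps linear programs to linear programs. We may therefore assume that $t_1=t_2=1$. We write $z=(x,y)$ and $\bar z=(\bar x,\bar y)$.

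**Method S** (Splitting). For $z=(x,y)$, define

$$\text{(12)}\qquad \begin{aligned} x^+&=\operatorname{prox}_{f/2}\big(x+\tfrac12(A^Ty-c)\big),\\ y^+&=y+\tfrac12\big(b-A(2x^+-x)\big),\\ s^+&=c-A^Ty-2(x-x^+),\end{aligned}$$

and $J(z):=(x^+,y^+)$. Starting with $z_0=\bar z$, iterate

$$\text{(13)}\qquad z_{i+1}=\frac1{i+2}\,\bar z+\frac{i+1}{i+2}\,\big(2J(z_i)-z_i\big).$$

Return the first triple $(x^+,y^+,s^+)$ whose two residuals in (2) have norm at most $\theta$.

This is the step of Chambolle and Pock [4] with Halpern's averaging, as in [17]. Including the residual test, one step costs two products with $A$, two with $A^T$, one proximal evaluation, and $O(m+n)$ further operations. The number $G$ is not used.

**Method I** (Inexact interior-point method, for linear programs). This method uses $G$. It applies a primal-dual regularization of the kind studied in [9, 24]. Define

$$F_\rho:=\begin{bmatrix}F_d\\F_p\end{bmatrix}:=\begin{bmatrix}c-A^Ty-s+\rho(x-\bar x)\\ Ax-b+\rho(y-\bar y)\end{bmatrix},$$

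$$R:=\tfrac32G,\qquad \gamma:=\frac1{48\sqrt n},\qquad \rho(\mu):=\max\Big\{\frac{\theta}{8R},\ \frac{n\mu}{R^2}\Big\}.$$

Start with $\mu=48R^2/\sqrt n$ and $\rho=\rho(\mu)=48\sqrt n$. Determine $x,s>0$ componentwise from

$$Xs=\mu e,\qquad s=c-A^T\bar y+\rho(x-\bar x),$$

and set $y=\bar y-(Ax-b)/\rho$. While $n\mu>\theta^2/16$, perform the following steps.

a) Replace $\mu$ by $(1-\gamma)\mu$. Set $\rho=\rho(\mu)$, $q=\mu e-Xs$, and $\Theta=(\rho I+X^{-1}S)^{-1}$.

b) Apply the conjugate gradient method, started at zero, to

$$\text{(14)}\qquad (A\Theta A^T+\rho I)\,\Delta y=h:=-F_p+A\Theta(F_d-X^{-1}q),$$

until the residual has norm at most $\frac1{12}\sqrt{\rho\mu}$.

c) Set $\Delta x=\Theta(A^T\Delta y-F_d+X^{-1}q)$ and $\Delta s=X^{-1}(q-S\Delta x)$, and take the full step.

Finally, return $(x-w,\,y,\,s-w)$, where $w_i=\min\{x_i,s_i\}$.

### 3.4 The Main Result

Theorem 1 in Section 5 shows that, under the assumptions of Section 2.2, every task generated by Algorithm 1 is admissible with the same $G$. Consequently, one bound on the work holds for all inner solves, however small the residuals have become.

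## 4. Inexact Inner Solves

### 4.1 Why Half of Each Answer Is Discarded

Ordinary iterative refinement keeps both $x'$ and $y'$ and tries to reduce both residuals at once. This can require a correction that is arbitrarily large compared with the residuals.

For example, consider the constraints $x_1+x_2=1$, $x\ge0$, with $c=(0,\eta)$ and a small $\eta>0$. The point $x=(0,1)$, $y=0$, $s=0$ satisfies (3), with primal residual $0$ and dual residual $\eta$. Any cost vector $c'$ that admits a solution with $x_2>0$ has $c'_2\le c'_1$, and hence $\|c'-c\|\ge\eta/\sqrt2$. To halve the dual residual, one must move $x$ by at least $1$.

Thus $x$ is not stable under changes of $c$, and likewise $y$ is not stable under changes of $b$. Algorithm 1 relies only on the other two dependencies, which we analyze next.

### 4.2 Analysis of the Perturbed Problems

We use the following known bound; see Stewart [26], Todd [27], and Ben-Tal and Teboulle [3]. For every positive diagonal matrix $D$,

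$$\text{(15)}\qquad \|(ADA^T)^+AD\|\le\chi.$$

Indeed, if $A$ has full row rank, then Cramer's rule and the Cauchy-Binet formula express $(ADA^T)^{-1}ADg$ as a convex combination of the vectors $A_B^{-T}g_B$, with weights proportional to $\det(A_B)^2\det D_B$. The general case follows by writing $A=U\hat A$, where $U$ has orthonormal columns and $\hat A$ has full row rank.

The next proposition belongs to the family of proximity and existence theorems in [7, 12, 25]. We prove it in the form needed here.

**Proposition 1** *Let $(x^1,y^1)$ solve $P(b^1,c^1)$, and let $(x^2,y^2)$ solve $P(b^2,c^2)$. Then $P(b^2,c^1)$ has a solution $(x,y)$ with*

$$\text{(16)}\qquad \|x-x^1\|\le\chi\|b^2-b^1\|,\qquad \|y-y^2\|\le\chi\|c^2-c^1\|.$$

**Proof:** First, suppose that each $f_i$ is finite, differentiable, and strongly convex on $\mathbb R$. Since $b^2$ lies in the range of $A$, the problem $P(b^2,c^1)$ has a solution $(x,y)$. By adding a vector of $\ker A^T$ to $y$, we arrange that $y-y^2$ lies in the range of $A$.

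Each $f_i'$ is strictly increasing. Hence there are positive diagonal matrices $D_1,D_2$ with

$$x-x^l=D_l\big(\nabla f(x)-\nabla f(x^l)\big),\qquad l=1,2.$$

For $l=1$, this reads $x-x^1=D_1A^T(y-y^1)$. Together with $A(x-x^1)=b^2-b^1$, it gives

$$x-x^1=D_1A^T(AD_1A^T)^+(b^2-b^1).$$

For $l=2$, it reads $x-x^2=D_2\big(A^T(y-y^2)-(c^1-c^2)\big)$. Together with $A(x-x^2)=0$, it gives

$$y-y^2=(AD_2A^T)^+AD_2(c^1-c^2).$$

Both inequalities in (16) now follow from (15).

In the general case, let $\Gamma_i\subset\mathbb R^2$ be the graph of $\partial f_i$. For $\eta\in(0,1)$, define

$$\Gamma_i^\eta:=\{(\xi+\eta v,\ v+\eta\xi) : (\xi,v)\in\Gamma_i\}.$$

The first coordinate takes every real value exactly once, because $\operatorname{prox}_{\eta f_i}$ is everywhere defined and single-valued. By monotonicity of $\Gamma_i$, all secant slopes of $\Gamma_i^\eta$ lie in $[\eta,1/\eta]$. Therefore, $\Gamma_i^\eta$ is the graph of the derivative of a finite, differentiable, strongly convex function $f_i^\eta$.

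Let $v^l=A^Ty^l-c^l\in\partial f(x^l)$. Then $(x^l+\eta v^l,\ y^l)$ solves the problem with the functions $f_i^\eta$ and the data $(b^l+\eta Av^l,\ c^l-\eta x^l)$. The first part of the proof yields a solution $(x_\eta,y_\eta)$ for the data $(b^2+\eta Av^2,\ c^1-\eta x^1)$ with

$$\|x_\eta-x^1\|\le\chi\|b^2-b^1\|+O(\eta),\qquad \|y_\eta-y^2\|\le\chi\|c^2-c^1\|+O(\eta).$$

Along a sequence $\eta\to0$, these points converge to some $(x,y)$ that satisfies (16) and $Ax=b^2$. With $v_\eta=A^Ty_\eta-c^1+\eta x^1$, the point

$$(1-\eta^2)^{-1}\,(x_\eta-\eta v_\eta,\ v_\eta-\eta x_\eta)$$

lies in the graph of $\partial f$. This graph is closed, so $A^Ty-c^1\in\partial f(x)$. $\square$

### 4.3 The Work of Method S

We use the following theorem of Lieder [16]. Let $T$ be a nonexpansive map on a Hilbert space with a fixed point $\hat z$, and let $z_{i+1}=\frac1{i+2}z_0+\frac{i+1}{i+2}T(z_i)$. Then

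$$\text{(17)}\qquad \|z_i-T(z_i)\|\le\frac{2\|z_0-\hat z\|}{i+1}\quad\text{for all } i\ge0.$$

**Proposition 2** *On an admissible task, Method S returns a $(\theta,\theta,7)$-answer after at most $78G$ steps.*

**Proof:** By (12), we have $-s^+\in\partial f(x^+)$ and

$$\text{(18)}\qquad \begin{bmatrix}c-A^Ty^+-s^+\\ Ax^+-b\end{bmatrix}=H\big(z-J(z)\big),\qquad H:=\begin{bmatrix}2I&A^T\\A&2I\end{bmatrix}.$$

The eigenvalues of $H$ lie in $[1,3]$. Let $\|z\|_H=(z^THz)^{1/2}$.

Take two arguments of $J$ with difference $d$, and let $d^+$, $\delta x^+$, and $\delta s^+$ be the differences of the corresponding values of $J$, $x^+$, and $s^+$. By (18) and monotonicity of $\partial f$,

$$(d^+)^TH(d-d^+)=-(\delta x^+)^T\delta s^+\ge0.$$

Hence $\|2d^+-d\|_H\le\|d\|_H$, that is, $T=2J-I$ is nonexpansive in the $H$-norm.

The solution $\hat z$ in (8) is a fixed point of $J$, and $\|\bar z-\hat z\|_H\le\sqrt6\,G$. By (17), the vector (18) at $z_i$ has norm at most $3\sqrt2\,G/(i+1)$. This is at most $\theta$ once $i+1\ge54\sqrt2\,G$, and $\lceil54\sqrt2\,G\rceil\le78G$.

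Finally, induction in (13) gives $\|z_i-\hat z\|_H\le\|\bar z-\hat z\|_H$. Since $J$ is also nonexpansive, $\|J(z_i)-\bar z\|\le(\sqrt6+\sqrt2)G<7G$. $\square$

### 4.4 The Work of Method I

**Proposition 3** *On an admissible task for a linear program, Method I returns a $(\theta,\theta,7)$-answer after $O(\sqrt n\log(2nG))$ Newton steps. Each matrix in* (14) *has condition number at most $1+(216G)^2$, and each Step* b) *takes $O(G\log(2G))$ conjugate gradient iterations.*

**Proof:** The number of Newton steps follows from the update of $\mu$. For the current $\mu$ and $\rho=\rho(\mu)$, let $\mathcal N(a)$ be the set of points with

$$x,s>0,\qquad \|Xs-\mu e\|\le a\mu,\qquad \|F_\rho\|\le a\sqrt{\rho\mu}.$$

We show that each pass through the loop begins and ends in $\mathcal N(\frac1{12})$.

**Distance from $\bar z$.** Let $(\hat z,\hat s)$ be the solution in (8), so that $\|\hat z-\bar z\|\le R$. For $x,s\ge0$,

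$$(z-\hat z)^TF_\rho=\rho\,(z-\hat z)^T(z-\bar z)-(x-\hat x)^T(s-\hat s),$$

and $(x-\hat x)^T(s-\hat s)\le x^Ts$. Thus $d=\|z-\hat z\|$ satisfies $d^2\le(R+\|F_\rho\|/\rho)\,d+x^Ts/\rho$. It follows that

$$\text{(19)}\qquad \|z-\bar z\|\le2R+\|F_\rho\|/\rho+\sqrt{x^Ts/\rho}.$$

In $\mathcal N(\frac1{12})$, we have $x^Ts\le\frac{13}{12}n\mu$. Since $n\mu/\rho\le R^2$, relation (19) gives $\|z-\bar z\|\le4R$ on this set.

**The initial point.** Here $F_\rho=(-A^T(y-\bar y),\,0)$, so $\|F_\rho\|\le\|z-\bar z\|$. With $\rho\ge48$ and $x^Ts=\rho R^2$, relation (19) yields $\|z-\bar z\|\le4R=\frac1{12}\sqrt{\rho\mu}$. Hence the initial point lies in $\mathcal N(\frac1{12})$.

**The parameter update.** If Step a) changes $\rho$, then the old values satisfy $\rho R^2=n\mu$, and $\rho$ decreases by at most $\gamma\rho$. So $F_\rho$ changes by at most $4\gamma\rho R=\frac1{12}\sqrt{\rho\mu}$. The vector $Xs-\mu e$ changes by $\gamma\sqrt n\,\mu=\mu/48$ in norm. Since $\frac16\le\frac14(1-\gamma)$, the point lies in $\mathcal N(\frac14)$ for the new parameters.

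**The Newton step.** After Step c), the new $F_d$ is zero, and the new $F_p$ is the residual of (14). So the new $F_\rho$ has norm at most $\frac1{12}\sqrt{\rho\mu}$, and the change $g$ of $F_\rho$ satisfies $\|g\|\le\frac13\sqrt{\rho\mu}$. With $\Delta z=(\Delta x,\Delta y)$, the definition of $F_\rho$ gives

$$\Delta x^T\Delta s=\rho\|\Delta z\|^2-g^T\Delta z\ge-\frac{\|g\|^2}{4\rho}\ge-\frac{\mu}{36}.$$

Let $u=(X^{-1}S)^{1/2}\Delta x$ and $v=(XS^{-1})^{1/2}\Delta s$. Then $u+v=(XS)^{-1/2}q$. From $\|q\|\le\mu/4$ and $x_is_i\ge\frac34\mu$, we obtain

$$\|u\|^2+\|v\|^2\le\frac{\mu}{12}+\frac{\mu}{18}=\frac{5\mu}{36}.$$

Therefore $(\Delta x_i/x_i)^2$ and $(\Delta s_i/s_i)^2$ are at most $5/27$, and the new point is positive. Its centering error is the vector with entries $u_iv_i$, whose norm is at most $5\mu/72<\mu/12$. The new point thus lies in $\mathcal N(\frac1{12})$.

**The linear systems.** The eigenvalues of the matrix in (14) lie in $[\rho,\ \rho+1/\rho]$, and $\rho\ge\theta/(8R)=1/(216G)$. This proves the bound on the condition number $\kappa$. The diagonal entries of $\Theta X^{-1}$ are $1/(\rho x_i+s_i)\le1/\sqrt{3\rho\mu}$, so

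$$\|h\|\le\tfrac14(1+2/\rho)\sqrt{\rho\mu}.$$

It suffices to reduce the residual by the factor $3+6/\rho=O(G)$. After $i$ conjugate gradient iterations, the residual is at most $2\sqrt\kappa\,\exp(-2i/\sqrt\kappa)\,\|h\|$. Hence $O(G\log(2G))$ iterations are enough.

**The answer.** At termination, $n\mu\le\theta^2/16$ and $\rho=\theta/(8R)$. The returned vectors are nonnegative and complementary, and $\|w\|\le\sqrt{x^Ts}\le\theta/3$. Each of the two residuals is at most

$$\|F_\rho\|+\rho\|z-\bar z\|+\|w\|\le\frac{\theta}{48}+\frac\theta2+\frac\theta3<\theta.$$

The distance from $\bar z$ is at most $4R+\theta\le7G$. $\square$

## 5. Convergence Analysis

We now state and prove the main result.

**Theorem 1** *Let the assumptions of Section* 2.2 *hold, let $G$ satisfy* (7)*, and let $L=\log_2(1/\epsilon)\ge1$. Then:*

a) *With any inner method, Algorithm* 1 *makes fewer than $4L^2$ inner solves, all on admissible tasks. Its output $(x,y,s)$ satisfies* (3) *and*

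$$\text{(20)}\qquad \|Ax-b\|\le\epsilon\nu_p,\qquad \|A^Ty+s-c\|\le\epsilon\nu_d,$$

$$\text{(21)}\qquad \|x-x^0\|\le11G\nu_p,\qquad \|y-y^0\|\le11G\nu_d.$$

b) *With Method S, which does not use $G$, the total number of steps* (12) *is at most $312\,GL^2$. Besides the data, $O((m+n)\log(2L))$ numbers are stored.*

c) *For a linear program and Method I, the total number of Newton steps is $O(\sqrt n\,\log(2nG)\,L^2)$. Each requires $O(G\log(2G))$ unpreconditioned conjugate gradient iterations on a matrix of condition number at most $1+(216G)^2$.*

The proof rests on the following proposition.

**Proposition 4** *Let $\alpha=\alpha_{j-1}\le\beta=\beta_{j-1}\le1$, and suppose that $\mathrm{Solve}_{j-1}$ returns an $(\alpha,\beta,M)$-answer to every admissible task. If $\mathrm{Solve}_j$ is given an admissible task, then both tasks that it generates are admissible, and it returns an $(\alpha_j,\beta_j,(1+\beta)M)$-answer.*

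**Proof:** The first task is the given one. Let $(\hat x,\hat y)$ be a solution of $P(b,c)$ satisfying (8). The point $(x',y')$ from Step 2) solves $P(b',c')$, where

$$\|b'-b\|\le\alpha t_1,\qquad \|c'-c\|\le\beta t_2.$$

Let $j$ be odd. We apply Proposition 1 with $(x',y')$ as the first point and $(\hat x,\hat y)$ as the second. Since $\chi\le G$, the problem $P(b,c')$ has a solution $(\tilde x,\tilde y)$ with

$$\|\tilde x-x'\|\le G\alpha t_1,\qquad \|\tilde y-\bar y\|\le\|\tilde y-\hat y\|+\|\hat y-\bar y\|\le G(1+\beta)t_2.$$

This says that the task in Step 3) is admissible. Its answer $(x,y,s)$ satisfies

$$\|Ax-b\|\le\alpha^2t_1,\qquad \|A^Ty+s-c\|\le\beta(1+\beta)t_2+\|c'-c\|\le3\beta t_2,$$

as well as

$$\|x-\bar x\|\le\|x-x'\|+\|x'-\bar x\|\le(1+\alpha)MGt_1,\qquad \|y-\bar y\|\le(1+\beta)MGt_2.$$

These are the required bounds.

Let $j$ be even. We apply Proposition 1 with the two points in the opposite order. Then $P(b',c)$ has a solution $(\tilde x,\tilde y)$ with

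$$\|\tilde x-\bar x\|\le G(1+\alpha)t_1,\qquad \|\tilde y-y'\|\le G\beta t_2,$$

so the task in Step 4) is admissible. In the same way, its answer has residuals at most $3\alpha t_1$ and $\beta^2t_2$ with respect to $b$ and $c$. Its distances from $\bar x$ and $\bar y$ are at most $(1+\alpha)MGt_1$ and $(1+\beta)MGt_2$. $\square$

**Proof of Theorem 1:** By (11), we have $3\alpha_{2i+2}=(3\alpha_{2i})^2$ and $9\beta_{2i+2}=(9\beta_{2i})^2$. Hence

$$\alpha_{2i}=\tfrac13\,6^{-2^i},\qquad \beta_{2i}=\tfrac19\,2^{-2^i}.$$

It follows that $\alpha_j\le\beta_j\le\frac16$ for all $j$, and that

$$\text{(22)}\qquad \sum_{j\ge0}\beta_j=4\sum_{i\ge0}\beta_{2i}\le\frac49.$$

By Proposition 4 and induction on $j$, the procedure $\mathrm{Solve}_j$, given an admissible task, generates only admissible tasks and returns an $(\alpha_j,\beta_j,M_j)$-answer, where

$$M_j=7\prod_{l<j}(1+\beta_l)\le7\exp(4/9)<11.$$

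The initial task is admissible by (7). Since $2^k\ge L$, we have $\alpha_{2k}\le\beta_{2k}\le\epsilon$, which proves (20) and (21). Since $2^k<2L$, the number of inner solves is $2^{2k}<4L^2$. This proves part a).

Parts b) and c) follow from Propositions 2 and 3. For the storage bound, note that the recursion has depth $2k$ and keeps a fixed number of vectors at each level. $\square$

For linear programs, no bound on the solution has to be supplied.

**Corollary 1** *Let $0<\|A\|\le1$, and suppose that $\min\{c^Tx : Ax=b,\ x\ge0\}$ has an optimal solution. Take $x^0=0$, $y^0=0$, and any positive $\nu_p\ge\|b\|$ and $\nu_d\ge\|c\|$. Then Algorithm* 1 *with Method S takes at most $312\,\chi\log_2^2(1/\epsilon)$ steps and returns a point with $x,s\ge0$, $Xs=0$, and* (20).

**Proof:** There is a basis $B$ that is primal and dual feasible. The corresponding solution has $x^*_B=A_B^+b$, all other components zero, and $y^*=(A_B^+)^Tc_B$. Hence (7) holds with $G=\chi$. $\square$

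By (6), a solvable linear program with a totally unimodular matrix $A$ therefore needs $O(m\|A\|\log^2(1/\epsilon))$ products, for arbitrary real $b$ and $c$.

Theorem 1 also bounds the work of the residual test in [8].

**Corollary 2** *Let $0<\|A\|\le1$ and $x,s>0$. Suppose that* (4) *has a solution with $\|\Delta x\|\le\nu_p$ and $\|\Delta y\|\le\nu_d$, where $\nu_p,\nu_d>0$ are known. For any $\varepsilon_x,\varepsilon_s>0$, a direction with*

$$\|A\Delta x-r\|\le\varepsilon_x,\qquad \|A^T\Delta y+\Delta s-p\|\le\varepsilon_s,\qquad S\Delta x+X\Delta s=q$$

*can be computed with $O\big(\chi\log^2(2+\nu_p/\varepsilon_x+\nu_d/\varepsilon_s)\big)$ products with $A$ and $A^T$.*

**Proof:** Apply Theorem 1 b) to (4), starting at zero, with $G=\chi$ and $\epsilon=\min\{\frac12,\ \varepsilon_x/\nu_p,\ \varepsilon_s/\nu_d\}$. $\square$

**Remark 1:** The objective value is also accurate. Let $\phi(x)=c^Tx+f(x)$, $b'=Ax$, and $c'=A^Ty+s$. The subgradient inequalities at $x^*$ and at $x$ give

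$$(y^*)^T(b'-b)\le\phi(x)-\phi(x^*)\le y^T(b'-b)+(c'-c)^T(x^*-x).$$

For $y^0=0$, relations (7), (20), and (21) then yield $|\phi(x)-\phi(x^*)|\le23\,G\epsilon\,\nu_p\nu_d$.

**Remark 2:** Suppose that solvability is not known in advance, but a number $G\ge\chi$ is. If some call of Method S exceeds $78G$ steps, then no solution satisfies (7). With the starting point and scales of Corollary 1, this shows that the linear program has no optimal solution.

**Remark 3:** Separability of $f$ and the value of $\chi$ enter Theorem 1 only through Proposition 1, and only for data near $(b,c)$. Let $\tau_j$ bound the distance, in units of $t_1$ and $t_2$, between the data given to $\mathrm{Solve}_j$ and all data arising during that call. We may take $\tau_0=\theta$ and $1+\tau_j=(1+\beta_{j-1})(1+\tau_{j-1})$, so $\tau_j<1$ by (22). Thus $\chi$ in (7) may be replaced by any constant, at least $1$, for which Proposition 1 holds whenever $\|b^l-b\|\le\nu_p$ and $\|c^l-c\|\le\nu_d$ for $l=1,2$.

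## 6. Worst-Case Examples

By a *splitting method* we mean a method that starts with the vectors $b$ and $c$ and forms new vectors by linear combinations, products with $A$ or $A^T$, and evaluations of $\operatorname{prox}_{\lambda f}$. The coefficients and the scalars $\lambda>0$ may be chosen in any way, even with full knowledge of the problem. The output is a triple satisfying (3)whose $x$ and $y$ are among the vectors formed.

Algorithm 1 with Method S, started at zero, is a splitting method. In the original variables, it uses $\lambda=t_1/(2t_2)$.

Part a) below uses a chain argument of the classical type [21]. Part b) uses geometrically spaced nodes, as in Newman's rational approximation of $|x|$ [22].

**Theorem 2** *Let $x^0=0$, $y^0=0$, and $\nu_p=\nu_d=1$.*

a) *For all $K\ge2$ and integers $N\ge1$, there is a linear program with $\|A\|\le1$ that satisfies* (7) *with $G=2K$ and has the following property. Every splitting method using fewer than $N$ products with $A$ leaves a primal residual of norm at least $4^{-N/K}/(2K)$.*

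b) *For every integer $N\ge2$, there is a problem* (1) *with separable quadratic $f$ and $\|A\|\le1$ that satisfies* (7) *with $G=2$ and has the following property. Every splitting method using fewer than $N-1$ proximal evaluations leaves residuals whose norms sum to at least $\exp(-2\pi\sqrt N)/(2N^2)$.*

Consequently, to reach (20) in the worst case, splitting methods need $\Omega(G\log(1/\epsilon))$ products when $G\ge4$ and $\epsilon\le G^{-2}$. They also need $\Omega(\log^2(1/\epsilon))$ proximal evaluations as $\epsilon\to0$, even when $G=2$.

**Proof:** For part a), let $m=n=N+1$ and $\zeta=1-1/K$. Let $Z$ be the shift with $Ze_i=e_{i+1}$ and $Ze_n=0$, and take

$$A=\tfrac12(I-\zeta Z),\qquad b=\tfrac12e_1,\qquad c=0.$$

Then $\chi=\|A^{-1}\|\le2K$. The solution is $x_i^*=\zeta^{i-1}$, $y^*=0$, and $\|x^*\|\le K$.

Linear combinations, products with $A^T$, and projections onto $\mathbb R^n_+$ preserve $\operatorname{span}\{e_1,\dots,e_i\}$, while a product with $A$ raises $i$ by at most one. The output therefore has $x_n=0$. Hence

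$$2K\|Ax-b\|\ge\|x-x^*\|\ge\zeta^N\ge4^{-N/K}.$$

For part b), let $h=\pi/\sqrt N$ and $a_i=\exp(-ih)$ for $1\le i\le N$. The variables are two $N\times N$ arrays $u$ and $v$. The problem is

$$\text{minimize}\ \ \tfrac12\sum_{i,j}\big(a_iu_{ij}^2+a_jv_{ij}^2\big)\quad\text{subject to}\quad \tfrac12(u_{ij}+v_{ij})=\frac1{2N}\ \ \text{for all } i,j.$$

Here $A=\frac12[\,I\;\;I\,]$, $c=0$, and $\chi=2$. The solution has

$$y^*_{ij}=\frac{2a_ia_j}{N(a_i+a_j)},\qquad \|x^*\|\le1,\qquad \|y^*\|\le1.$$

A proximal evaluation divides $u_{ij}$ by $1+\lambda a_i$ and $v_{ij}$ by $1+\lambda a_j$. After $k$ such evaluations, with parameters $\lambda_1,\dots,\lambda_k$, induction shows that every array formed has entries

$$\frac{p(a_i,a_j)}{\prod_{l=1}^k(1+\lambda_la_i)(1+\lambda_la_j)},$$

where $p$ is a polynomial of degree at most $k$ in each variable. Viewed as a matrix, the output $y$ thus has rank at most $k+1<N$. Its distance from $y^*$ as a vector is therefore at least the smallest singular value $\sigma_{\min}(y^*)$.

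To estimate this value, let $C_{ij}=2\sqrt{a_ia_j}/(a_i+a_j)$. Cauchy's determinant formula shows that $C$ is positive definite and that

$$(C^{-1})_{ii}=\prod_{j\ne i}\Big(\frac{a_i+a_j}{a_i-a_j}\Big)^2=\prod_{j\ne i}\coth^2\frac{|i-j|h}{2}.$$

Hence

$$\ln(C^{-1})_{ii}\le\frac4h\int_0^\infty\ln\coth\frac t2\,dt=\frac{\pi^2}{h}=\pi\sqrt N.$$

Since $y^*_{ij}=\sqrt{a_i}\,C_{ij}\sqrt{a_j}/N$, we obtain

$$\sigma_{\min}(y^*)\ge\frac{a_N}{N\operatorname{tr}(C^{-1})}\ge\frac{\exp(-2\pi\sqrt N)}{N^2}.$$

Finally, the entries of the residuals are

$$r_{ij}=\tfrac12(u_{ij}+v_{ij})-\tfrac1{2N},\qquad g_{ij}=\tfrac12y_{ij}-a_iu_{ij},\qquad g'_{ij}=\tfrac12y_{ij}-a_jv_{ij}.$$

Eliminating $u_{ij}$ and $v_{ij}$ gives

$$y_{ij}-y^*_{ij}=\frac{2\,(2a_ia_jr_{ij}+a_jg_{ij}+a_ig'_{ij})}{a_i+a_j}.$$

As $a_i,a_j\le1$, the modulus of this number is at most $2|r_{ij}|+2\max\{|g_{ij}|,|g'_{ij}|\}$. Thus $\|y-y^*\|$ is at most twice the sum of the two residual norms, which proves part b). $\square$

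## 7. Concluding Remarks

For a linear program with an optimal solution, the work needed to reach given relative residuals can be bounded by a quantity that is linear in $\chi$ and independent of $b$ and $c$. Degeneracy, near-degeneracy, and the absence of interior points have no effect on this bound. Given bounds on a Karush-Kuhn-Tucker point, the same holds for every separable convex objective, without smoothness or strong convexity.

Part c) of Theorem 1 shows that an inexact interior-point method can solve any such linear program using only systems whose condition numbers are bounded independently of $\epsilon$. The price is that the method is restarted for each inner solve, so that its Newton count contains $\log^2(1/\epsilon)$ instead of $\log(1/\epsilon)$. Its bound on the total work is weaker than that of Method S.

The results have limitations. The number $\chi$ can be exponentially large, and only the local constant of Remark 3 may then be useful. We have not analyzed rounding errors or carried out numerical experiments. Theorem 2 applies to splitting methods and treats the factors $G$ and $\log^2(1/\epsilon)$ separately. It does not show that their product is necessary, and it leaves open whether $O(\chi\log(1/\epsilon))$ products suffice for linear programs.
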